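# Distributed Frank-Wolfe Is Worst-Case Round-Optimal for Large Dictionaries: An Exact Minimax Formula in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed Frank-Wolfe algorithm (dFW) finds an $\epsilon$-optimal convex combination of atoms held by different machines in $O(C_f/\epsilon)$ rounds, where $C_f$ is the curvature of the objective. This bound does not depend on the number of atoms. We prove that no guarantee of this kind can be better. Every randomized protocol needs $\Omega(C_f/\epsilon)$ rounds, even with two machines, messages of any polynomial length, and the best pair of atoms as its only benchmark. The hard instances have polynomial dimension and exponentially many atoms.

The bound comes from an exact formula. For any convex loss averaged over many blocks of coordinates, any number of machines and any fixed speaking order, we express the limiting minimax error as an extremal problem for martingales. A deterministic protocol with linear-length messages and unrestricted local computation approaches this value, and exponentially long messages cannot beat it. For the squared loss, atoms in the unit ball and $T$ alternating messages, the value is $(1+o(1))\pi^2/(32T^2)$.

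We also show that, for small $\epsilon$ and $N$ machines in dimension $d$ with $1/\epsilon\le N\le d$, every randomized protocol must broadcast $\Omega(d/\epsilon)$ bits. This matches dFW up to the word length. None of our lower bounds requires an atom to be delivered to another machine.

## 1 Introduction

In LASSO, support vector machines and boosting, a model is a weighted combination of features, examples or base classifiers. When these *atoms* are stored on different machines (*nodes*), training requires communication. Write the atoms as the columns of $A\in\mathbb R^{d\times n}$. We study the problem

$$\min_{\alpha\in\Delta_n}\ f(\alpha)=G(A\alpha), \tag{1}$$

where the convex loss $G$ is known to all $N$ nodes and each node holds some of the columns.

Bellet et al. (2015) introduced dFW for this problem. Its main attraction is a cost that does not depend on $n$, so it applies to very large dictionaries, such as the hypothesis class of a weak learner. They also proved a lower bound of $\Omega(d/\epsilon)$ bits. That bound covers deterministic algorithms, takes $d=\Theta(1/\epsilon)$, and requires some node to end up with all selected atoms. It therefore measures the cost of delivering a solution, and leaves open the cost of finding one. There is reason to doubt that dFW is optimal for the latter task, because a node can do much more with its atoms than minimize a linear function over them.

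We prove three results, all for protocols with arbitrary local computation.

**(i) dFW is round-optimal in its own problem class.** With two or more nodes, $\Omega(C_f/\epsilon)$ rounds are necessary in dimension $\tilde O((C_f/\epsilon)^4)$, when messages have polynomial length and $n$ is unrestricted (Theorem 4). Sparsity is not the cause: the bound holds for protocols that only compete with the best pair of atoms. At constant accuracy and in exponential dimension, it holds for the $\ell_1$-AdaBoost objective itself.

**(ii) An exact formula for each loss.** Let $G$ be the average of a convex function over many blocks of coordinates, and let the nodes speak in a fixed order. With $n$ unrestricted, the best achievable error converges to the quantity $V(\sigma)$ defined in (2) (Theorems 2 and 3). The upper and lower bounds agree in the constant and in the number of messages. The formula identifies the losses of this form for which dFW can be beaten, and by how much. We work it out for the squared loss.

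**(iii) dFW is optimal in broadcast cost when there are many nodes.** For small $\epsilon$ and $1/\epsilon\le N\le d$, every randomized protocol broadcasts $\Omega(d/\epsilon)$ bits, even for the squared loss and even if each node learns only its own weights (Theorem 5).

**Outline.** Section 2 recalls dFW and fixes the communication models. Section 3 gives the formula, an algorithm that attains it, and two examples. Section 4 proves the lower bounds. Section 5 discusses earlier work, and Section 6 concludes. Two computations are deferred to the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\Delta_n$ for the unit simplex. The norm $\|\cdot\|$ is Euclidean, $g^*$ is the convex conjugate of $g$, and $\mathrm{OPT}$ is the value of (1). All martingales live on finite probability spaces, and their first term may be random.

## 2 The Distributed Frank-Wolfe Algorithm

For differentiable $f$, the curvature $C_f$ is the least $C$ such that

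$$f(\alpha+\gamma(\alpha'-\alpha))\le f(\alpha)+\gamma\langle\nabla f(\alpha),\alpha'-\alpha\rangle+\tfrac12C\gamma^2$$

for all $\alpha,\alpha'\in\Delta_n$ and $\gamma\in[0,1]$. For twice differentiable $G$, it is at most the largest second derivative of $G$ along a difference of two feasible points.

In an iteration of dFW, each node announces how well its best atom aligns with the negative gradient. The winner broadcasts that atom, and everyone moves the iterate toward it.

**Theorem 1** (Jaggi, 2013; Bellet et al., 2015). *After $t\ge1$ iterations, dFW has error at most $2C_f/(t+2)$. Each iteration uses two broadcast rounds and broadcasts $O(d+N)$ real numbers.*

**Communication models.** Every node holds a nonempty finite list of atoms. Every message is heard by all nodes, so our lower bounds apply to any network. Randomness is shared, and a randomized protocol must succeed with probability at least $2/3$ on every instance. We use three ways of counting.

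- A *schedule* is a sequence $\sigma\in[N]^T$ in which every node appears. At step $t$, node $\sigma_t$ sends $B$ bits.
- In a *round*, all nodes simultaneously send $B$ bits each.
- In a *blackboard protocol*, the transcript and the shared randomness determine who sends the next bit. The cost is the worst-case total number of bits.

## 3 An Algorithm with Optimal Error

Fix a convex function $g:\mathbb R^k\to\mathbb R$ and a nonempty compact convex set $\mathcal U\subset\mathbb R^k$. Let $d=mk$, and split each $x\in\mathbb R^d$ into blocks $x[1],\dots,x[m]$. Atoms lie in $\mathcal U^m$, and the loss is

$$G(x)=\frac1m\sum_{b=1}^m g(x[b]).$$

This is the usual form of an empirical risk. Taking $m=1$ gives an arbitrary convex loss. We also write $\langle p,x\rangle_m=\frac1m\sum_b\langle p[b],x[b]\rangle$ and $G^*(p)=\frac1m\sum_b g^*(p[b])$.

A protocol with schedule $\sigma$ has *error $\epsilon$* if its messages and shared randomness determine a number $\hat f\in[\mathrm{OPT},\mathrm{OPT}+\epsilon]$. Our algorithm also produces weights that achieve this value.

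A *scenario* consists of a vector $\lambda\in\Delta_N$ and a martingale

$$z_t=(p_t,x_t^1,\dots,x_t^N)\in\operatorname{dom}g^*\times\mathcal U^N,\qquad t\in[T].$$

Put $u_t=\sum_i\lambda_ix_t^i$ and $\delta=\min_{t\in[T]}\mathbb E\langle p_t,x_t^{\sigma_t}\rangle$. The central quantity of this paper is

$$V(\sigma)=\sup_{\text{scenarios}}\Big\{\min_{t\in[T]}\mathbb E\langle p_t,x_t^{\sigma_t}\rangle-\mathbb E\,g^*(p_T)-\mathbb E\,g(u_T)\Big\}. \tag{2}$$

We call the expression in braces the *value* of the scenario. The Fenchel–Young inequality at time $T$ gives $V(\sigma)\le\max_{\mathcal U}g-\min_{\mathcal U}g$. A constant scenario with all $x^i=x$ and $p\in\partial g(x)$ gives $V(\sigma)\ge0$.

Informally, $z_t$ is the public estimate, just before step $t$, of a primal solution and a dual certificate. A scenario of positive value lets each speaker in turn appear consistent with a certificate that would refute that same solution.

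### 3.1 Basic Algorithm

Let $\mathcal P$ be the convex hull of all subgradients of $g$ at points of $\mathcal U$. This set is compact, and $g^*$ is bounded on it. Fix $\lambda\in\Delta_N$. For $z=(p,x^1,\dots,x^N)$ in $\mathcal Z=\mathcal P\times\mathcal U^N$, define

$$q_t(z)=\langle p,x^{\sigma_t}\rangle,\qquad c(z)=g^*(p)+g\Big(\sum_i\lambda_ix^i\Big).$$

**Lemma 1.** *There are $w\in\Delta_T$ and bounded convex functions $\Phi_0,\dots,\Phi_T$ on $\mathcal Z$ such that*

$$\Phi_0\ge-V(\sigma),\qquad \Phi_t-w_tq_t\ge\Phi_{t-1}\quad(t\in[T]),\qquad \Phi_T=c. \tag{3}$$

*Proof.* Consider the vectors $(\mathbb Eq_t(z_t)-\mathbb Ec(z_T))_{t\in[T]}$ arising from $\mathcal Z$-valued martingales. They form a convex set, since two martingales can be mixed by a coin revealed at the first step. By (2), this set misses the open orthant $\{r:r_t>V(\sigma)\text{ for all }t\}$. A separating hyperplane has a nonnegative normal, which we scale to $w\in\Delta_T$. Hence every $\mathcal Z$-valued martingale satisfies

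$$\mathbb Ec(z_T)-\sum_tw_t\,\mathbb Eq_t(z_t)\ge-V(\sigma). \tag{4}$$

Set $\Phi_T=c$. For $t<T$, set

$$\Phi_t(z)=\inf\Big\{\mathbb Ec(z_T)-\sum_{s>t}w_s\,\mathbb Eq_s(z_s)\Big\},$$

where the infimum is over $\mathcal Z$-valued martingales $(z_{t+1},\dots,z_T)$ with mean $z$. These functions are bounded, and mixing shows that they are convex. Prepending the constant term $z_t=z$ gives $\Phi_{t-1}(z)\le\Phi_t(z)-w_tq_t(z)$. Finally, (4) says that $\Phi_0\ge-V(\sigma)$. ∎

Extend $q_t$, $c$ and $\Phi_t$ to $\mathcal Z^m$ by averaging over blocks. Convexity and (3) are preserved.

Let $K_i$ be the convex hull of the atoms of node $i$. A message of node $i$ is an average of Frank-Wolfe queries and their answers, that is, a point of the compact convex set

$$\mathcal M_i=\operatorname{conv}\Big\{\big(y,a,\langle y,a\rangle_m\big):\ y\in\mathcal P^m,\ a\in\arg\min_{x\in K_i}\langle y,x\rangle_m\Big\}.$$

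To a message $\mu=(y,a,s)$ of node $i$ we attach the affine function

$$\ell_\mu(z)=s-\langle y,x^i\rangle_m-\langle p,a\rangle_m .$$

These functions have two properties.

- **(P1)** If $\mu\in\mathcal M_i$, then $a\in K_i$, and $\ell_\mu(z)\le-\langle p,a\rangle_m$ whenever $x^i\in K_i$. Both facts hold for the generators of $\mathcal M_i$ and are preserved by averaging.
- **(P2)** For each $z\in\mathcal Z^m$, some $\mu\in\mathcal M_i$ has $\ell_\mu(z)=-\langle p,x^i\rangle_m$. Take a generator with $y=p$.

> **Algorithm 1** (for a given $\lambda$ and tolerance $\eta$)
>
> 1. All nodes set $L_0=0$.
> 2. For $t=1,\dots,T$:
>    - Node $\sigma_t$ chooses $\mu_t=(y_t,a_t,s_t)\in\mathcal M_{\sigma_t}$ to maximize $\inf_{\mathcal Z^m}(\Phi_t+L_{t-1}+w_t\ell_{\mu_t})$.
>    - It broadcasts a rounded version $\tilde\mu_t=(\tilde y_t,\tilde a_t,\tilde s_t)$ with $|\ell_{\tilde\mu_t}-\ell_{\mu_t}|\le\eta$ on $\mathcal Z^m$.
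>    - All nodes set $L_t=L_{t-1}+w_t\ell_{\tilde\mu_t}$.
> 3. The solution is $\bar a=\sum_tw_ta_t$. Each node knows the weights of its own atoms in $\bar a$.

**Theorem 2.** *For every $\epsilon>V(\sigma)$ there is a constant $c_0=c_0(g,\mathcal U,\sigma,\epsilon)$ such that, for all $m$ and $n$, a deterministic protocol with schedule $\sigma$ and $B\le c_0m$ has error $\epsilon$. At the end, each node holds its part of a vector $\alpha\in\Delta_n$ with $f(\alpha)\le\hat f$.*

*Proof.* Put $V=V(\sigma)$ and $\eta=(\epsilon-V)/5$. We show by induction that

$$\Phi_t+L_t\ge-V-\eta\sum_{s\le t}w_s\quad\text{on }\mathcal Z^m. \tag{5}$$

For $t=0$ this is part of (3). For $t\ge1$, (P2) and (3) give, at every $z$,

$$\max_{\mu\in\mathcal M_{\sigma_t}}(\Phi_t+L_{t-1}+w_t\ell_\mu)\ \ge\ \Phi_t-w_tq_t+L_{t-1}\ \ge\ \Phi_{t-1}+L_{t-1}.$$

The function being maximized is convex in $z$. It is affine and continuous in $\mu$, which ranges over a compact convex set. Under these conditions the minimax theorem of Fan (1953) gives $\max_\mu\inf_z=\inf_z\max_\mu$. So $\mu_t$ preserves the previous lower bound, and rounding loses at most $w_t\eta$. This proves (5).

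At $t=T$, undoing the rounding yields $c+\sum_tw_t\ell_{\mu_t}\ge-V-2\eta$. Evaluate this at arbitrary points $x^i\in K_i$, with $p[b]\in\partial g(\bar a[b])$ for each $b$. Then $G^*(p)-\langle p,\bar a\rangle_m=-G(\bar a)$, and (P1) gives

$$G(\bar a)\le G\Big(\sum_i\lambda_ix^i\Big)+V+2\eta. \tag{6}$$

An optimal point has the form $\sum_i\lambda_i^*x^i$ with $\lambda^*\in\Delta_N$ and $x^i\in K_i$. Since $g$ is Lipschitz near $\mathcal U$, there is a finite grid in $\Delta_N$, independent of $m$ and $n$, such that replacing $\lambda^*$ by a nearest grid point changes the loss by at most $\eta$.

Run Algorithm 1 for all grid points in parallel. Round finely enough that also $|G(\sum_tw_t\tilde a_t)-G(\bar a)|\le\eta$. The number of bits per coordinate does not depend on $m$ or $n$. Select the run that minimizes $\hat f=G(\sum_tw_t\tilde a_t)+\eta$. By (6),

$$\mathrm{OPT}\le G(\bar a)\le\hat f\le\mathrm{OPT}+V+5\eta.\qquad ∎$$

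Because of the grid, $c_0$ can be exponential in $N$. We make no claim about the cost of computing the potentials.

When $C_f$ is finite, the solution can be made sparse without further messages. Take $r$ Frank-Wolfe steps toward atoms drawn independently from $\alpha$, using shared randomness and the public weights $w$ to choose the owner of each draw. By convexity, a step of size $\gamma$ takes the expected excess $h$ over $f(\alpha)$ to at most $(1-\gamma)h+C_f\gamma^2/2$. The usual step sizes therefore leave $r$ atoms and expected excess at most $2C_f/(r+2)$.

### 3.2 Illustrative Examples

In both examples there are two nodes, and $V_T$ denotes $V(\sigma)$ for the alternating schedule $\sigma=(1,2,1,2,\dots)$ of length $T\ge2$.

**Least squares.** The squared loss underlies both LASSO and the dual of the L2-SVM.

**Proposition 1.** *Let $g(x)=\frac12\|x\|^2$, and let $\mathcal U$ be the unit ball of $\mathbb R^k$. For every $k$ and every $T\ge3$,*

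$$V_T\le\frac18\tan^2\frac{\pi}{4\lfloor(T-1)/2\rfloor}.$$

*If $k\ge T$, then $V_T=(1+o(1))\,\pi^2/(32T^2)$ as $T\to\infty$.*

The proof is in Appendix B.

**Boosting with distributed base classifiers.** For log-sum-exp losses, the error can stay constant for a number of steps proportional to the curvature.

For words $\xi,\zeta\in[4]^T$, let $\operatorname{lcp}(\xi,\zeta)$ be the length of their longest common prefix, and put $Q(\xi,\zeta)=(-1)^{\operatorname{lcp}(\xi,\zeta)+1}$. Suppose that vectors $\phi_\xi,\psi_\zeta\in\mathbb R^k$ satisfy

$$|\langle\phi_\xi,\psi_\zeta\rangle-Q(\xi,\zeta)|\le1/20\quad\text{for all }\xi,\zeta. \tag{7}$$

For $0<\tau\le1/(6T)$, define

$$g(x)=\tau\ln\Big(4^{-T}\sum_\xi e^{\langle\phi_\xi,x\rangle/\tau}\Big),\qquad\mathcal U=\operatorname{conv}\{\pm\psi_\zeta\}. \tag{8}$$

**Lemma 2.** *For the loss (8), every instance has $C_f\le4.5/\tau$. There is a scenario with $u_T=0$, $\delta\ge0.45$ and $0\le g^*(p_T)\le0.232$. Since $g(0)=0$, it follows that $V_T>1/5$.*

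*Proof.* The second derivative of $g$ along $h$ is $1/\tau$ times the variance of $\langle\phi_\xi,h\rangle$ under some distribution on $\xi$. For $h\in\mathcal U-\mathcal U$, we have $|\langle\phi_\xi,h\rangle|\le2.1$ by (7). This bounds the curvature.

Let $\xi$ be uniform in $[4]^T$ and $\lambda=(\frac12,\frac12)$. Define

$$p_t=\mathbb E[\phi_\xi\mid\xi_1,\dots,\xi_t],\qquad x_t^1=-x_t^2=\mathbb E[\psi_\xi\mid\xi_1,\dots,\xi_t].$$

Then $u_T=0$. Also $\mathbb E\langle p_t,x_t^{\sigma_t}\rangle=(-1)^{t+1}\mathbb E\langle\phi_\xi,\psi_\zeta\rangle$, where $\zeta$ copies the first $t$ letters of $\xi$ and is otherwise independent. We have $\operatorname{lcp}(\xi,\zeta)=t$ with probability at least $3/4$, so $\delta\ge\frac12-\frac1{20}$.

Finally, $g(0)=0$ and $g(x)\ge\langle\phi_\xi,x\rangle-\tau T\ln4$. Hence $0\le g^*(\phi_\xi)\le(\ln4)/6<0.232$. ∎

We use two realizations of (7).

- **Exact.** Take $k=4^T$. Let $\phi_\xi$ be the standard basis vectors and $\psi_\zeta$ the columns of $Q$.
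- **Compressed.** Note that $Q(\xi,\zeta)=-1+\sum_{t=1}^T2(-1)^{t+1}\mathbf 1[\xi_{\le t}=\zeta_{\le t}]$. Using one coordinate per prefix, this writes $Q$ as the inner products of vectors of squared norm $2T+1$. The lemma of Johnson and Lindenstrauss (1984) maps any $J$ points linearly into dimension $O(\theta^{-2}\ln J)$ and preserves their squared distances within a factor $1\pm\theta$. Apply it to these vectors and the origin, with $\theta=1/(60(2T+1))$. By polarization, (7) holds with $k=O(T^3)$ and vectors of norm $O(\sqrt T)$.

## 4 Theoretical Analysis

### 4.1 Lower Bound on the Error for Every Loss

We convert a scenario into a search problem on a tree. At each layer, the node whose turn it is to speak does not know which way the search continues.

#### 4.1.1 Setup

Fix a scenario, a tolerance $\eta>0$ and a message length $B$. Let $H\ge1$ bound $|g^*(p_T)|$, $|g(u_T)|$, and $|\langle p,x\rangle|$ for every value $p$ of $p_T$ and every value $x$ of any $x_T^i$. Take

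$$M=\big(32T(B+2)\big)^2,\qquad m>2(H/\eta)^2\ln(3M^{2T}). \tag{9}$$

Consider the complete $M$-ary tree with its root in layer $1$ and its leaves in layer $T+1$. Two distinct leaves *split at layer $t$* if their last common ancestor is in layer $t$.

#### 4.1.2 Analysis

**Claim 1.** *Each leaf $v$ can be assigned vectors $p_v\in(\operatorname{dom}g^*)^m$ and $x_v^1,\dots,x_v^N\in\mathcal U^m$, each block of which is a value of $z_T$, such that*

$$G\Big(\sum_i\lambda_ix_v^i\Big)\le\mathbb Eg(u_T)+\eta,\qquad G^*(p_v)\le\mathbb Eg^*(p_T)+\eta,$$

*and $\langle p_v,x_{v'}^{\sigma_t}\rangle_m\ge\delta-\eta$ whenever $v$ and $v'$ split at layer $t$.*

*Proof.* View the filtration of the scenario as a sequence of $T$ partitions, each refining the previous one. To generate one block, give the root a random cell of the first partition. For $t<T$, give each child of a layer-$t$ vertex a cell of partition $t+1$, drawn independently conditional on its parent's cell. Each leaf receives the value of $z_T$ on its parent's cell.

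The value at each leaf has the law of $z_T$. If $v$ and $v'$ split at layer $t$, their values are independent given the cell of their last common ancestor, and both have conditional mean $z_t$. The expected inner product in this block is therefore $\mathbb E\langle p_t,x_t^{\sigma_t}\rangle\ge\delta$.

Generate the $m$ blocks independently. By Hoeffding's inequality, each of the at most $3M^{2T}$ required inequalities fails with probability at most $e^{-m\eta^2/(2H^2)}$. By (9), some outcome satisfies them all. ∎

Fix these vectors and make them public. Independently and uniformly, give each internal vertex a pointer to one of its children, and give each leaf a sign. The pointers lead from the root to a *target* leaf $v^*$.

Node $i$ receives the atom $x_v^i$ for every leaf $v$ such that

- $v$ has sign $+$, and
- the path to $v$ follows the pointer in every layer $t$ with $\sigma_t\ne i$.

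Call the instance *regular* if every node receives an atom. Every node speaks at least once, so at least $M$ leaves meet its second condition. The instance is therefore irregular with probability at most $N2^{-M}\le T2^{-M}<1/16$. A node that receives no atom uses a fixed point of $\mathcal U^m$. All lists are padded by repetition to length $M^T$, so their lengths carry no information.

**Claim 2.** *Consider a regular instance. If the target has sign $+$, the point $\sum_i\lambda_ix^i_{v^*}$ is feasible. If it has sign $-$, every feasible point has loss at least $\delta-\mathbb Eg^*(p_T)-2\eta$.*

*Proof.* In the first case, each node $i$ holds $x^i_{v^*}$.

In the second case, let $x_v^i$ be an atom of node $i$. Then $v\ne v^*$, so these leaves split at some layer $t$. The path to $v$ disobeys the pointer there, which forces $\sigma_t=i$. By Claim 1, $\langle p_{v^*},x_v^i\rangle_m\ge\delta-\eta$. The same inequality holds for every convex combination $x$ of atoms. The claim follows from $G(x)\ge\langle p_{v^*},x\rangle_m-G^*(p_{v^*})$. ∎

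**Claim 3.** *No protocol with schedule $\sigma$ and $B$-bit messages determines the sign of the target with probability $2/3$ on every regular instance.*

*Proof.* Such a protocol would succeed on the random instance with probability greater than $\frac23\cdot\frac{15}{16}=\frac58$. Fix its randomness so that this remains true.

The atoms of node $\sigma_t$ do not depend on the pointers in layer $t$. So message $t$ is a function of the earlier messages and of the data outside layer $t$. The final guess is a function of the messages. By Lemma 3 in Appendix A, any such procedure succeeds with probability at most $5/8$. ∎

**Theorem 3.** *For every $\epsilon<V(\sigma)$ there is $c_1=c_1(g,\mathcal U,\sigma,\epsilon)>0$ such that, for all sufficiently large $m$, no randomized protocol with schedule $\sigma$ and $B\le e^{c_1m}$ has error $\epsilon$ for all $n$.*

*Proof.* Choose a scenario and $\eta>0$ such that the value exceeds $\epsilon+3\eta$. Condition (9) holds for $B\le e^{c_1m}$ when $c_1$ is small and $m$ is large. By Claims 1 and 2, a correct output on a regular instance satisfies

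$$\hat f\le\mathbb Eg(u_T)+\eta+\epsilon\quad\text{if the sign is }+,\qquad\hat f\ge\delta-\mathbb Eg^*(p_T)-2\eta\quad\text{if it is }-.$$

These ranges are disjoint, which contradicts Claim 3. ∎

#### 4.1.3 Remarks

Let $m\to\infty$ with $B/m\to\infty$ and $\ln B=o(m)$. Theorems 2 and 3 show that **the minimax error converges to $V(\sigma)$**, for deterministic and randomized protocols alike. In this range, neither randomness nor longer messages change the answer.

For the squared loss, dividing the atoms by $\sqrt m$ turns the block problem into minimizing $\frac12\|A\alpha\|^2$ with atoms in the Euclidean unit ball. Conversely, Theorem 2 with $m=1$ covers every such problem. By Proposition 1, the constant $\pi^2/32$ is therefore attainable and, in high dimension, optimal among all protocols.

### 4.2 Lower Bound on the Number of Rounds

We now ask only that each node output its own weights. We also weaken the benchmark: call $\alpha\in\Delta_n$ *$\epsilon$-good* if $f(\alpha)\le f(\alpha')+\epsilon$ for every $\alpha'\in\Delta_n$ with at most two nonzero entries. Every $\epsilon$-optimal solution is $\epsilon$-good.

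**Theorem 4.** *Let $N\ge2$ and $B\ge1$.*

*(a) There is an absolute constant $c_2$ such that the following holds. Let $\kappa=C/\epsilon\ge2$ and $d\ge c_2\kappa^4\ln(NB\kappa)$. There are a smooth convex loss on $\mathbb R^d$ and a family of instances with $C_f\le C$ and $\ln n=O(\kappa\ln(NB\kappa))$ on which every randomized protocol that finds $\epsilon$-good weights needs more than*

$$\frac{C}{216\,\epsilon}-2\quad\text{rounds}.$$

*(b) Let $0<\tau\le1$. Consider the $\ell_1$-AdaBoost loss $G_\tau(x)=\tau\ln\big(\frac1d\sum_je^{-x_j/\tau}\big)$ with atoms in $\{\pm1\}^d$, for which $C_f\le4/\tau$. For some $d\le2^{O(1/\tau)}\ln(2NB)$ and unrestricted $n$, every randomized protocol that finds $\frac18$-good weights needs more than $1/(6\tau)-2$ rounds.*

*Proof.* (a) Put $T=\lfloor\kappa/216\rfloor$. If $T<2$ there is nothing to prove. Use the loss (8) with $\tau=1/(6T)$ and the compressed realization, so that $C_f\le27T$. We show that $T-2$ rounds cannot produce $\frac18$-good weights. Multiplying the loss by $8\epsilon$ then gives the theorem, since $216T\epsilon\le C$.

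Apply the construction of Section 4.1 to the two-node scenario of Lemma 2, with $H=2$, $\eta=1/40$, and a message length $B'$ specified below. Give nodes $2,\dots,N$ copies of the second list. On a regular instance, Claim 2 gives two cases.

- If the target has sign $+$, the origin is the midpoint of two atoms. Hence $\frac18$-good weights have loss at most $\frac18$.
- If it has sign $-$, all feasible weights have loss at least $0.45-0.232-0.05>\frac16$.

Suppose that a protocol uses $T-2$ rounds. Let one party simulate node $1$ and the other simulate the remaining nodes. Add one round in which each party announces its part of $A\alpha$, precisely enough to evaluate the loss within $1/100$. This takes $O(mk\ln(kT))$ bits and reveals the sign whenever the protocol succeeds.

Between two parties, $T-1$ simultaneous rounds can be simulated by $T$ alternating messages: message $t$ carries its sender's contributions to rounds $t-1$ and $t$. These messages have length $B'=2NB+O(mk\ln(kT))$. Condition (9), with $B'$ in place of $B$, holds for some $m=O(T\ln(NBkT))$. We have contradicted Claim 3.

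The dimension is $mk=O(T^4\ln(NBT))$, and larger dimensions follow by padding with zeros. The number of atoms is $NM^T$.

(b) Put $T=\lfloor1/(6\tau)\rfloor$, which we may assume is at least $2$. Use the exact realization, so that $d=m4^T$ and all atoms have entries $\pm1$. Concavity of the logarithm gives $G_\tau(-x)\ge G(x)$, and $G_\tau(0)=0$. After negating all atoms, the two cases above therefore hold for $G_\tau$. The rest of the argument is unchanged. ∎

By Theorem 1, dFW matches both bounds up to a constant factor.

**The $\ell_1$ constraint.** Part (a) also holds under the constraint $\|\alpha\|_1\le1$. Append a coordinate equal to $1$ to each atom and, before scaling, use the objective $G(A\alpha)+2(1-\sum_j\alpha_j)$. The added term is affine and $\mathcal U$ is symmetric, so the curvature bound is unchanged. A point of the $\ell_1$ ball is within $\ell_1$ distance $1-\sum_j\alpha_j$ of the simplex, and $G(A\alpha)$ is $1.05$-Lipschitz in that distance. Both cases of the proof are thus preserved.

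**The number of atoms.** The objectives in (a) are $O(C)$-smooth in the $\ell_1$ norm. The accelerated entropic method of Nesterov (2005) solves such problems in $O(\sqrt{\kappa\ln n})$ iterations, each using a constant number of rounds. So a lower bound of order $\kappa$ for these objectives requires $\ln n=\Omega(\kappa)$, and our $\ln n$ is within a logarithmic factor of this.

### 4.3 Lower Bound on Communication Cost

**Theorem 5.** *Let $f(\alpha)=\frac12\|A\alpha\|^2$, with any number of atoms in the unit ball of $\mathbb R^d$. Suppose that*

$$K=\big\lfloor\min\{N-1,\ d/2,\ 10^{-5}/\epsilon\}\big\rfloor\ge4.$$

*Every randomized blackboard protocol in which each node outputs its part of an $\epsilon$-optimal $\alpha\in\Delta_n$ costs at least $K\lfloor d/2\rfloor/4$ bits.*

*Proof.* We show that the weights reveal an average of $K$ private vectors, and that this is expensive.

*The instance.* Let $D=\lfloor d/2\rfloor$, and let $Z_1,\dots,Z_K$ be independent standard Gaussian vectors in $\mathbb R^D$. Let $X$ be the matrix with columns $X_i=Z_i/(3\sqrt D)$, and let $\bar X$ be their mean. A $D\times K$ standard Gaussian matrix has operator norm at most $\sqrt D+\sqrt K+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). So the event $\mathcal E=\{\|X\|_{\rm op}\le1\}$ has probability at least $1-e^{-D/2}$. On $\mathcal E$, we have $\|\bar X\|\le K^{-1/2}\le\frac12$.

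Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^D$. Its convex hull contains the ball of radius $\frac12$. Node $i\le K$ holds the single atom $(X_i,e_i)/\sqrt2\in\mathbb R^{D+K}$, or the zero atom if $\|X_i\|>1$. Every other node holds the public atoms $-(v,\mathbf 1/K)/\sqrt2$ for $v\in\mathcal N$.

*What the weights reveal.* Let $\alpha'\in\mathbb R^K$ be the weights of the private atoms. Let $\alpha_0$ be the total weight of the public atoms, and $y$ the corresponding weighted sum of the vectors $v$. Put $r=\alpha'-\alpha_0\mathbf 1/K$. On $\mathcal E$,

$$4f(\alpha)=\|X\alpha'-y\|^2+\|r\|^2.$$

Taking $\alpha_0=\frac12$, $r=0$ and $y=\bar X/2$ shows that $\mathrm{OPT}=0$.

If $f(\alpha)\le\epsilon$, then $|1-2\alpha_0|=|\sum_ir_i|\le2\sqrt{K\epsilon}$, so $\alpha_0\ge\frac14$. Moreover,

$$\|y-\alpha_0\bar X\|\le\|y-X\alpha'\|+\|Xr\|\le4\sqrt\epsilon.$$

Let $S=K^{-1/2}\sum_iZ_i$ and $\hat S=3\sqrt{DK}\,y/\alpha_0$. Then

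$$\|\hat S-S\|\le48\sqrt{K\epsilon D}\le\sqrt D/5.$$

This happens with probability at least $\frac23(1-e^{-D/2})\ge\frac12$. Fix the randomness of the protocol so that this remains true. The holders of the public atoms have no private input, so $\hat S$ is a function of the transcript $\Pi$.

A ball of radius $\sqrt D/5$ has standard Gaussian measure at most $(\sqrt e/5)^D\le e^{-D}$. Data processing, applied to the event $\|\hat S-S\|\le\sqrt D/5$, gives $I(S;\Pi)\ge D/2-\ln2\ge D/4$ in nats.

*The cost.* Each transcript corresponds to a product set of inputs, so the $Z_i$ are independent given $\Pi$. Their conditional laws have bounded densities and finite second moments. For independent vectors, the entropy power inequality gives $h(K^{-1/2}\sum_iZ_i)\ge\frac1K\sum_ih(Z_i)$ (Dembo, Cover and Thomas, 1991). Apply it conditionally on $\Pi$. Since $S$ and each $Z_i$ have the same unconditional law,

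$$I(S;\Pi)\le\frac1K\sum_iI(Z_i;\Pi)\le\frac{H(\Pi)}K.$$

The entropy of the transcript is therefore at least $KD/4$, and so is its worst-case length. ∎

For small $\epsilon$ and $1/\epsilon\le N\le d$, this bound is $\Omega(d/\epsilon)$ bits. Here $C_f\le4$, so dFW broadcasts $O(d/\epsilon)$ numbers.

One may also take $D=K$ and $\mathcal N=\{\pm e_j\}$, whose convex hull contains the ball of radius $K^{-1/2}$. This gives $K^2/4$ bits with only $3K$ distinct atoms. In the regime $d=\Theta(1/\epsilon)$ considered by Bellet et al., no large dictionary is needed.

## 5 Related Work

### 5.1 Lower Bounds for Frank-Wolfe

The classical $\Omega(1/\epsilon)$ bounds count atoms or calls to a linear minimization oracle (Jaggi, 2013; Lan, 2013). Recent bounds for curved feasible sets also concern Frank-Wolfe or that oracle (Halbey et al., 2026; Pokutta, 2026). Guzmán and Nemirovski (2015) showed that conditional gradient is optimal on $\ell_\infty$ balls, up to a logarithm, among methods with local access to the objective. Theirs is the closest precedent for the failure of acceleration in Theorem 4. Karbasi and Larsen (2024) bound the rounds of boosting when the weak learner is a black box. In our model the loss is public and each node knows its whole dictionary, so these oracle arguments do not apply.

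### 5.2 Distributed Examples and Features

Arjevani and Shamir (2015), for distributed examples, and Chen, Luo and Zhang (2017), for distributed features, prove round lower bounds at the accelerated rate under assumptions on how iterates are formed. Unrestricted bit complexity has been studied by Tsitsiklis and Luo (1987), Vempala, Wang and Woodruff (2020), and Ghadiri et al. (2024), mainly in terms of dimension, precision and the number of machines.

Kane et al. (2019) prove a tradeoff between rounds and communication for deciding whether two planar convex hulls intersect. Their hulls may be extremely close. Our construction keeps a fixed gap and controls the curvature. Theorem 5 is a reduction from distributed mean estimation, whose hardness is known in related models (Zhang et al., 2013; Suresh et al., 2017).

### 5.3 Relation to Martingale Methods and Pointer Jumping

Defining a potential as an extremum over martingales is the method of Burkholder (1984). Kalton, Konyagin and Veselý (2008) use it to write quadratic forms as differences of convex functions, and Lemma 1 is a weighted, finite-horizon relative of their construction. Foster, Rakhlin and Sridharan (2017) brought the method to online learning. Iterated envelopes also describe interactive source coding (Ma and Ishwar, 2013).

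The functions $\ell_\mu$ are affine minorants of the function that Fitzpatrick (1988) associates with a normal cone, up to a sign convention. Joint primal-dual potentials appear in the area convexity of Sherman (2017). Lemma 3 is a version of the tree pointer jumping bound of Viola and Wigderson (2009), and its proof follows their idea of guessing the first message and repeating the rest of the protocol.

## 6 Conclusion

Among guarantees that depend only on curvature and accuracy, the round complexity of dFW is optimal up to a constant factor. Its broadcast cost is optimal up to the word length when $1/\epsilon\le N\le d$. For an individual block-averaged loss with unrestricted dictionaries, formula (2) gives the exact high-dimensional limit of what a fixed schedule can achieve.

We have not determined the total number of bits when $N$ is much smaller than $1/\epsilon$, or the total cost over point-to-point links. An exact formula for simultaneous rounds and an efficient implementation of Algorithm 1 are also left open.

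## Appendix A: Pointer Jumping

**Lemma 3.** *Consider the random tree of Section 4.1, with $M=s^2$ and $s=32T(B+2)$. Deterministic players $1,\dots,T$ broadcast $B$ bits each, in order, and player $T+1$ then guesses the sign of the target. Player $t$ sees all pointers and signs except those in layer $t$. The guess is correct with probability at most $5/8$.*

*Proof.* Consider the same game on $r$ independent $M$-ary trees, each with $j$ layers of pointers. Messages have $b$ bits, and the last player guesses all $r$ target signs. Let $Y$ be the number of correct guesses minus the number of wrong ones. We prove by induction on $j$ that, for all $r$, $b$ and $\theta\in(0,1]$,

$$\ln\mathbb Ee^{\theta Y}\le r\Big(\frac{\theta^2}2+\frac{2j}s\Big)+\frac{jb}s. \tag{10}$$

For $j=0$, the guesses are independent of the signs. The left side is then $r\ln\cosh\theta\le r\theta^2/2$.

Let $j\ge1$. Write $J$ for the pointers at the roots and $Z$ for all other data. The first message $\mu(Z)$ does not depend on $J$. Let $Y(\mu,J,Z)$ be the score when the first message is replaced by the string $\mu$. For independent copies $J_1,\dots,J_s$ of $J$, Jensen's inequality gives

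$$(\mathbb Ee^{\theta Y})^s\le\mathbb E\exp\Big(\theta\sum_{a=1}^sY(\mu(Z),J_a,Z)\Big)\le\sum_{\mu\in\{0,1\}^b}\mathbb E\exp\Big(\theta\sum_{a=1}^sY(\mu,J_a,Z)\Big).$$

Fix $\mu$ and $J_1,\dots,J_s$. Among the $rs$ root pointers, let $R$ be the number that repeat an earlier pointer at the same root. The pointers select $rs-R$ distinct subtrees. Condition on the data in all other subtrees.

The remaining players can run the $s$ continuations in parallel. This is a protocol with $sb$-bit messages for the selected subtrees, each of which has $j-1$ layers of pointers. The guess for a subtree is taken from the first run that selects it. Each repeated pointer adds at most $1$ to the sum of the scores. By induction, the conditional expectation is at most

$$\exp\big(R+rs\theta^2/2+2r(j-1)+(j-1)b\big).$$

Given the earlier pointers, each pointer is a repeat with probability at most $s/M=1/s$. Hence $\mathbb Ee^R\le(1+(e-1)/s)^{rs}\le e^{2r}$. Summing over the $2^b\le e^b$ strings $\mu$, taking logarithms and dividing by $s$ proves (10).

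Now take $r=1$, $j=T$, $b=B$ and $\theta=\frac14$. By Jensen's inequality, $\mathbb EY\le\frac18+4T(B+2)/s=\frac14$. The success probability is $(1+\mathbb EY)/2\le\frac58$. ∎

## Appendix B: Proof of Proposition 1

Here $g^*=g$. For a martingale $x$, write $dx_1=x_1$ and $dx_s=x_s-x_{s-1}$ for $s\ge2$. Orthogonality of increments gives $\mathbb E\langle p_t,x_t\rangle=\sum_{s\le t}\mathbb E\langle dp_s,dx_s\rangle$.

### B.1 Upper Bound

Take a scenario of positive value, so that

$$\delta>S:=\tfrac12\mathbb E\|p_T\|^2+\tfrac12\mathbb E\|u_T\|^2.$$

Name the two nodes' martingales $x$ and $y$ so that $u=\lambda x+(1-\lambda)y$ with $\lambda\le\frac12$. Then

$$y=\frac{\lambda}{1-\lambda}(2u-x)+\frac{1-2\lambda}{1-\lambda}u$$

is a convex combination of $2u-x$ and $u$. Since $\mathbb E\langle p_t,u_t\rangle\le S<\delta$, we obtain

$$\mathbb E\langle p_t,x_t\rangle\ge\delta\ \text{ on the turns of }x,\qquad\mathbb E\langle p_t,2u_t-x_t\rangle\ge\delta\ \text{ on the turns of }y. \tag{11}$$

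Let $J=\lfloor(T-1)/2\rfloor$, $\theta_j=j\pi/(2J)$ and $\rho=\frac12\tan(\pi/(4J))$. Choose $2J$ consecutive steps, starting with a turn of $y$, and weight them as follows.

- The $j$-th turn of $y$ has weight $\rho(\sin\theta_{j-1}+\sin\theta_j)=\frac12(\cos\theta_{j-1}-\cos\theta_j)$.
- The $j$-th turn of $x$ has weight $2\rho\sin\theta_j$ if $j<J$, and weight $\rho$ if $j=J$.

Each family of weights sums to $\frac12$. Averaging (11) gives

$$\delta\le\sum_{s=1}^T\mathbb E\langle dp_s,\ a_s\,dx_s+b_s\,du_s\rangle.$$

Here $a_s$ is the weight of the turns of $x$ at times $t\ge s$, minus that of the turns of $y$ at those times, and $b_s$ is twice the latter weight. Explicitly,

$$(a_s,b_s)=\begin{cases}(0,1)&\text{before the chosen steps},\\(-\rho\sin\theta_{j-1},\ \cos\theta_{j-1})&\text{at the $j$-th turn of }y,\\(\rho\sin\theta_j,\ \cos\theta_j)&\text{at the $j$-th turn of }x,\\(0,0)&\text{after the chosen steps}.\end{cases}$$

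In every case $(a_s/\rho)^2+b_s^2\le1$. By the Cauchy–Schwarz inequality,

$$\langle dp_s,\ a_s\,dx_s+b_s\,du_s\rangle\le\tfrac12\|dp_s\|^2+\tfrac12\rho^2\|dx_s\|^2+\tfrac12\|du_s\|^2.$$

Summing over $s$ and using $\mathbb E\|x_T\|^2\le1$ gives $\delta-S\le\rho^2/2$, as claimed. This bound is $(1+o(1))\pi^2/(32T^2)$.

### B.2 Lower Bound

Fix $\omega\in(0,\pi/2)$, and define

$$\theta_t=\frac\pi2-\omega\Big(1-\frac tT\Big),\qquad h_t=\frac{\omega}{4T^2\sin\theta_t},\qquad\nu=\frac{1-T^{-1/2}}{\sqrt T}.$$

Put $P_1=U_1=h_1/\nu$. For $s\ge2$, put

$$P_s=\frac{h_{s-1}+h_s}{\nu},\qquad U_s=\frac{h_{s-1}-h_s}{P_s}.$$

Take orthonormal vectors $e_1,\dots,e_T$ and independent uniform signs $\xi_1,\dots,\xi_T$. Define martingales by

$$dp_s=P_s\xi_se_s,\qquad du_s=U_s\xi_se_s,\qquad dv_s=(-1)^{s+1}\nu\,\xi_se_s.$$

Let $x^1=u+v$, $x^2=u-v$ and $\lambda=(\frac12,\frac12)$.

Telescoping gives $\langle p_t,v_t\rangle=(-1)^{t+1}h_t$ and $\langle p_t,u_t\rangle=P_1^2+h_1-h_t$. So $\langle p_t,x_t^{\sigma_t}\rangle$ does not depend on $t$, and it equals $h_T+\langle p_T,u_T\rangle$. The value is therefore

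$$h_T-\tfrac12\sum_{s\ge2}(P_s-U_s)^2.$$

As $T\to\infty$ with $\omega$ fixed, uniformly in $s\ge2$,

$$T^{3/2}P_s=\frac{\omega}{2\sin\theta_s}+o(1),\qquad T^{3/2}U_s=\frac\omega2\cot\theta_s+o(1).$$

Also $U_1=O(T^{-3/2})$, so $\|u_t\|=O(1/T)$. Since $\|v_t\|\le1-T^{-1/2}$, both $x_t^1$ and $x_t^2$ lie in the unit ball for large $T$, and the scenario is valid. Passing from Riemann sums to an integral,

$$\liminf_{T\to\infty}T^2V_T\ge\frac\omega4-\frac\omega8\int_{\pi/2-\omega}^{\pi/2}\tan^2\frac\theta2\,d\theta.$$

As $\omega\to\pi/2$, the right side tends to $\frac\pi8-\frac\pi{16}\big(2-\frac\pi2\big)=\frac{\pi^2}{32}$. ∎
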